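Claude

*Autonomous unpublished manuscript*

RESEARCH ARTICLE

# A small bias density estimator that dominates the Gaussian kernel oracle over a bandwidth grid in large samples

Familiar small bias density estimators improve on the standard kernel estimator at some densities and lose to it at others. We show that, for the Gaussian kernel, the loss can be avoided once the sample size $n$ exceeds a very large threshold that does not depend on the density. Take any grid of bandwidths in $[n^{-A},n^A]$ whose consecutive ratios are at least $1+n^{-r}$, with $A$ and $r<1/8$ fixed. We construct one estimator whose MISE, at every square integrable density on the line, is strictly below that of the kernel estimator with the best grid bandwidth. That bandwidth may be chosen knowing both the sample and the density. At each density with a square integrable second derivative, the same estimator matches any one competitor named in advance, up to a factor $1+o(1)$ and a term $o(1/n)$. The exponent $1/8$ cannot be increased. Against the best fixed bandwidth in the whole range, the minimax MISE ratio is $1+n^{-1/4+o(1)}$.

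**Keywords:** Admissibility; Bandwidth selection; Bias reduction; Oracle inequality; U-statistic.

**AMS Subject Classification:** Primary 62G07; secondary 62C15.

## 1. Introduction

Bias reduction gives kernel density estimators faster rates of convergence, but it is usually regarded as a gamble. The exact calculations of [13], and the comparison at best possible bandwidths in [10], find many cases where the standard estimator should be preferred. Di Marzio and Taylor [2] responded by using small bias estimators for confidence intervals, where MISE matters less. In their point estimation study, all three small bias methods lose to the standard one at a bimodal density, by up to 29% when $n=500$. This raises a basic question. Must an estimator that has the faster rate be worse than the standard one somewhere?

Existing theory does not answer it. Cline [1] characterizes admissibility among kernel estimators, and the Gaussian kernel is admissible in that sense. Stone [17] shows that cross-validation asymptotically matches the best bandwidth at bounded densities. The oracle inequalities of [12], [14] and [15] allow adaptation to the kernel as well, with leading constants equal or close to one. Their remainders are positive, so they leave open a loss at every sample size. West [18] shows that the usual kernel estimates are not coherent as predictive distributions. This suggests room for improvement, but gives no comparison with an oracle.

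We prove an oracle inequality with leading constant one and a *negative* remainder. It holds for all square integrable densities once $n$ is large. The oracle may use any bandwidth from a grid of polynomial range and relative spacing at least $n^{-r}$, where $r<1/8$. Our estimator is a true density, and at smooth densities it has the rate of a small bias estimator. We also prove that no such inequality holds for geometric grids with $r>1/8$, or for bandwidth sets that accumulate at zero. The sample sizes required are far too large for practical use, so the results concern what is possible in principle.

Section 2 defines the estimators and Section 3 states the domination results. Section 4 gives the converse results, and Section 5 closes with some remarks. Proofs are in the appendices. We first fix notation.

Let $X_1,\dots,X_n$ be independent with density $f\in\mathcal F$, the set of square integrable densities on $\mathbb R$. Write $P_n$ for the empirical measure, and $\phi,\phi_n$ for the characteristic functions of $f,P_n$. Let $K$ be the standard normal density, $k(t):=e^{-t^2/2}$, $K_h:=K(\cdot/h)/h$, and

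$$\hat f_h:=K_h*P_n .$$

Norms and inner products are those of $L_2(\mathbb R)$, and estimators take values in that space. We put $\mathrm{ISE}[q]:=\|q-f\|^2$ and $\mathrm{MISE}:=\mathbb E\,\mathrm{ISE}$. The Fourier transform is $q^*(t):=\int e^{itx}q(x)dx$, and $\Pi_D$ is the projection on frequencies $|t|\le D$. For an even function $H$, let

$$U(H):=\frac1{n(n-1)}\sum_{i\ne j}H(X_i-X_j).$$

Finally, fix $A\ge1$ and set

$$\mathcal R:=[n^{-A},n^A],\qquad \ell:=\log n,\qquad \epsilon:=\ell^2n^{-1/2},\qquad \gamma:=\exp(-\ell^{5/2}).$$

## 2. The estimators

We are given a finite nonempty grid $\mathcal H\subset\mathcal R$ and a competitor $T$. Any estimator can serve as $T$, for example the additive estimator $2\hat f_h-\hat f_{2^{1/2}h}$ or the geometric estimator $\hat f_h^2/\hat f_{2^{1/2}h}$ studied in [2]. Our tolerances are the statistics

$$a(D):=\int_{-2D}^{2D}\{|\phi_n(t)|+\epsilon\}dt,\qquad \beta(D):=\frac{\ell^{15}\{Da(D)\}^{1/2}}{n},\qquad \eta(h):=\frac{\ell^{15}a(\ell/h)}{n}.$$

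### 2.1. Three ingredients

The first ingredient is a test of $T$ against $\hat f_h$. For integers $0\le m<D$, let $B_{m,D}(x):=(\sin Dx-\sin mx)/(\pi x)$. Put $\check f_m:=B_{0,m}*P_n$, $\bar T:=\Pi_{n^{1/4}}T$, $D_h:=\lceil\max(n^{1/4},\ell/h)\rceil$, and

$$\rho(m,h)^2:=2m/n+\beta(D_h)+2\{U(B_{m,D_h})+\beta(D_h)\}_+ .$$

Here $\rho$ is the radius of a confidence ball for $\Pi_{D_h}f$, in the manner of [16]. We say that $T$ *passes at* $h$ if, for some integer $1\le m\le n^{1/5}$,

$$\|\bar T-\check f_m\|+3\rho(m,h)\le\|\hat f_h-\check f_m\|. \tag{1}$$

The second ingredient is a set of plausible bandwidths. Let $\mathrm{CV}(h):=\|\hat f_h\|^2-2U(K_h)$ and

$$d(h,h'):=\|\hat f_h-\hat f_{h'}\|,\qquad \tau(h,h'):=\{d(h,h')^2+\eta(h\wedge h')\}/20,$$

$$\mathcal P:=\{h\in\mathcal H:\ \mathrm{CV}(h)-\mathrm{CV}(h')\le\tau(h,h')\ \text{ for all }h'\in\mathcal H\}.$$

This set contains the minimizer of CV over $\mathcal H$. Let $h_1:=\min\mathcal P$ and $d_1:=\max_{h,h'\in\mathcal P}d(h,h')$.

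The third ingredient is a bias correction $w_h$, defined by

$$w_h^*(t):=z\,(1-\epsilon/|z|)_+\,1\{|t|\le2\ell/h\},\qquad z:=\{1-k(ht)\}\phi_n(t).$$

It acts only at frequencies where the estimated bias exceeds the noise level. It is a limited translation rule in the sense of [3].

### 2.2. Combining the ingredients

Define $f^\circ$ by the first of the following rules that applies.

(a) If $T$ passes at every $h\in\mathcal H$, then $f^\circ:=\bar T$.

(b) If $\mathcal P=\{h_1\}$, then $f^\circ:=\hat f_{h_1}$.

(c) If $d_1^2\ge\eta(h_1)$, then $f^\circ:=(\hat f_h+\hat f_{h'})/2$, where $h,h'\in\mathcal P$ attain $d_1$.

(d) Otherwise $f^\circ:=\hat f_{h_1}+w_{h_1}$.

Averaging distant near-minimizers, as in (c), is an idea from aggregation theory; see [11].

We then add $\gamma g$, where $g$ is the explicit function of the sample constructed in Lemma A. This very small perturbation lowers the MISE of the kernel estimator, however its bandwidth is chosen in $\mathcal R$.

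### 2.3. Normalization

Project $f^\circ+\gamma g$ on the closed convex set $\{q\in L_2:q\ge0,\int q\le1\}$. This cannot increase the ISE; compare [7]. Spread any missing mass uniformly over $[0,12\gamma^{-2}]$, and call the resulting density $\tilde f$. If $q$ is the projection and $v$ the added function, the ISE grows by at most $\|v\|^2+2\langle v,q\rangle\le3\|v\|_\infty$. Hence

$$\mathrm{ISE}[\tilde f]\le\mathrm{ISE}[f^\circ+\gamma g]+\gamma^2/4. \tag{2}$$

## 3. Comparison with the best bandwidth

The grid and the competitor may change with $n$. We write $f''\in L_2$ when $\int t^4|\phi(t)|^2dt<\infty$.

**Theorem 3.1:** *Fix $A\ge1$ and $0\le r<1/8$. Suppose that $\mathcal H\subset\mathcal R$ is nonempty and that $h'/h\ge1+n^{-r}$ whenever $h<h'$ belong to $\mathcal H$. There is an $n_0$, depending only on $A$ and $r$, such that the following hold for any competitor $T$.*

*(i) For every $n\ge n_0$ and every $f\in\mathcal F$,*

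$$\mathrm{MISE}[\tilde f]\le\mathbb E\Big[\min_{h\in\mathcal H}\mathrm{ISE}[\hat f_h]\Big]-\gamma^2/2 .$$

*(ii) For each fixed $f\in\mathcal F$ with $f''\in L_2$, as $n\to\infty$,*

$$\mathrm{MISE}[\tilde f]\le\{1+o(1)\}\,\mathrm{MISE}[T]+o(n^{-1}).$$

**Proof:** See Appendix C. □

For example, let $\mathcal H$ consist of the numbers in $\mathcal R$ with three significant digits. For large $n$, the single estimator $\tilde f$ dominates the Gaussian kernel estimator under normal reference, plug-in, cross-validation and every other selector rounded to $\mathcal H$. If $T$ is the additive estimator with $h=n^{-1/9}$ and $f^{iv}\in L_2$, then $\mathrm{MISE}[\tilde f]=O(n^{-8/9})$. The risk of the oracle is then at least of order $n^{-4/5}$, by (C7) below.

Rounding is unnecessary when only one selector is to be beaten.

**Theorem 3.2:** *Let $\hat h$ be any bandwidth selector with values in $\mathcal R$. Put $f^\circ:=\bar T$ if $T$ passes at $\hat h$, and $f^\circ:=\hat f_{\hat h}$ otherwise, and form $\tilde f$ as in Section 2.3. For $n\ge n_0(A)$ and every $f\in\mathcal F$,*

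$$\mathrm{MISE}[\tilde f]\le\mathrm{MISE}[\hat f_{\hat h}]-\gamma^2/2,$$

*and conclusion (ii) of Theorem 3.1 holds.*

**Proof:** See Appendix C. □

The proofs have two parts. Outside a very rare event, $f^\circ$ either coincides with the benchmark or is clearly better. The gain from $g$ then exceeds everything that can be lost on the rare event.

The ISE-optimal bandwidth can be estimated only to relative accuracy $n^{-1/10}$; see [9]. Theorem 3.1 allows finer grids than this because of rule (d). When neighbouring bandwidths cannot be told apart, there is enough visible bias for its removal to pay for a wrong choice.

## 4. Limits to domination

Two nearby fixed bandwidths can already be too many to beat at once.

**Theorem 4.1:** *There are absolute constants $c,C>0$ with the following property. If $h>0$ and $Cn^{-1/3}\le\delta\le cn^{-1/8}$, then for every estimator $\tilde f$ there is a compactly supported $f\in\mathcal F$, with $f''\in L_2$, such that*

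$$\mathrm{MISE}[\tilde f]>(1+c\delta^2)\min\{\mathrm{MISE}[\hat f_h],\mathrm{MISE}[\hat f_{(1+\delta)h}]\}.$$

**Proof:** See Appendix E. □

**Corollary 4.2:** *Fix $A\ge1$.*

*(i) If $r>1/8$ and $\mathcal H=\mathcal R\cap\{(1+n^{-r})^j:j\in\mathbb Z\}$, then for large $n$ no estimator satisfies $\mathrm{MISE}[\tilde f]\le\min_{h\in\mathcal H}\mathrm{MISE}[\hat f_h]$ for all $f\in\mathcal F$.*

*(ii) With the infimum taken over all estimators,*

$$\inf_{\tilde f}\ \sup_{f\in\mathcal F}\ \frac{\mathrm{MISE}[\tilde f]}{\min_{h\in\mathcal R}\mathrm{MISE}[\hat f_h]}=1+n^{-1/4+o(1)}.$$

Some lower limit on the bandwidths is also needed, however sparse they are.

**Proposition 4.3:** *Fix $n$, and let $\mathcal H\subset(0,\infty)$ have infimum zero. No estimator satisfies $\mathrm{MISE}[\tilde f]\le\inf_{h\in\mathcal H}\mathrm{MISE}[\hat f_h]$ for all $f\in\mathcal F$.*

**Proof:** See Appendix F for both statements. □

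## 5. Concluding Remarks

In large samples, the rate of a small bias estimator can be had without losing, at any square integrable density, to the Gaussian kernel estimator tuned over a grid as in Theorem 3.1. This relies on the sampling model. In a Gaussian sequence model, a linear smoother with summable weights in $(0,1)$ is a unique Bayes rule with finite Bayes risk, and cannot be dominated at all.

We have not optimized the powers of $\log n$ or the margin $\gamma^2/2$, and the case $r=1/8$ is not settled. Other kernels and higher dimensions are not treated. The main practical question is whether a version of Theorem 3.2 holds at sample sizes like those in [2].

## References

[1] D.B.H. Cline, *Admissible kernel estimators of a multivariate density*, Ann. Statist. 16 (1988), pp. 1421–1427.

[2] M. Di Marzio and C.C. Taylor, *Using small bias nonparametric density estimators for confidence interval estimation*, J. Nonparametr. Stat. 21 (2009), pp. 229–240.

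[3] B. Efron and C. Morris, *Limiting the risk of Bayes and empirical Bayes estimators, Part I: The Bayes case*, J. Amer. Statist. Assoc. 66 (1971), pp. 807–815.

[4] S. Fortini, L. Ladelli and E. Regazzini, *Exchangeability, predictive distributions and parametric models*, Sankhyā Ser. A 62 (2000), pp. 86–109.

[5] R.D. Gill and B.Y. Levit, *Applications of the van Trees inequality: a Bayesian Cramér–Rao bound*, Bernoulli 1 (1995), pp. 59–79.

[6] E. Giné, R. Latała and J. Zinn, *Exponential and moment inequalities for U-statistics*, in *High Dimensional Probability II*, Birkhäuser, Boston, 2000, pp. 13–38.

[7] I.K. Glad, N.L. Hjort and N. Ushakov, *Correction of density estimators that are not densities*, Scand. J. Statist. 30 (2003), pp. 415–427.

[8] I.J. Good and R.A. Gaskins, *Nonparametric roughness penalties for probability densities*, Biometrika 58 (1971), pp. 255–277.

[9] P. Hall and J.S. Marron, *On the amount of noise inherent in bandwidth selection for a kernel density estimator*, Ann. Statist. 15 (1987), pp. 163–181.

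[10] M.C. Jones and D.F. Signorini, *A comparison of higher-order bias kernel density estimators*, J. Amer. Statist. Assoc. 92 (1997), pp. 1063–1073.

[11] G. Lecué and S. Mendelson, *Aggregation via empirical risk minimization*, Probab. Theory Related Fields 145 (2009), pp. 591–613.

[12] M. Lerasle, N. Magalhães and P. Reynaud-Bouret, *Optimal kernel selection for density estimation*, in *High Dimensional Probability VII*, Birkhäuser, 2016; arXiv:1511.02112.

[13] J.S. Marron and M.P. Wand, *Exact mean integrated squared error*, Ann. Statist. 20 (1992), pp. 712–736.

[14] P. Rigollet, *Adaptive density estimation using the blockwise Stein method*, Bernoulli 12 (2006), pp. 351–370.

[15] P. Rigollet and A.B. Tsybakov, *Linear and convex aggregation of density estimators*, Math. Methods Statist. 16 (2007), pp. 260–280.

[16] J. Robins and A. van der Vaart, *Adaptive nonparametric confidence sets*, Ann. Statist. 34 (2006), pp. 229–253.

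[17] C.J. Stone, *An asymptotically optimal window selection rule for kernel density estimates*, Ann. Statist. 12 (1984), pp. 1285–1297.

[18] M. West, *Kernel density estimation and marginalization consistency*, Biometrika 78 (1991), pp. 421–425.

[19] P. Whittle, *On the smoothing of probability density functions*, J. Roy. Statist. Soc. Ser. B 20 (1958), pp. 334–343.

## Appendix A. Lemma A

In Appendices A–C, unless stated otherwise, the positive constants $c,C$ and the meaning of "large $n$" depend only on $A$ and $r$.

*For $n\ge n_0(A)$ there is a function $g$ of the sample, with $\|g\|\le1$, such that for every $f\in\mathcal F$*

$$\mathbb E\sup_{h\in\mathcal R}\langle g,\hat f_h-f\rangle\le-\gamma .$$

**Proof:** We use the exchangeability of $X_n$ and a future observation, a symmetry familiar from the theory of predictive distributions [4].

Put $s:=n^{2A}\ge n$ and rescale so that $h\in[1/s,1]$. This changes the bound only by a power of $n$. Condition on $X_1,\dots,X_{n-1}$, place the origin at their maximum, and write $x:=X_n$. Set $\kappa:=100\log s$, $\theta:=s^{-2\kappa-7}$, $I:=[1/s,2/s]$, and

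$$\Omega(x,y):=\operatorname{sgn}(x-y)\{\min(x,y)/s\}^\kappa\,1\{0<x,y\le s\},$$

$$\chi(y):=\exp\{-\operatorname{dist}(y,[s/2,s])/4\},\qquad V:=2\chi-\theta1_I,\qquad g_0:=\Omega(x,\cdot)+V .$$

Since $\Omega$ is antisymmetric, $\iint\Omega(x,y)f(x)f(y)\,dx\,dy=0$. Therefore

$$\mathbb E\langle g_0,f\rangle=\mathbb E\,V(X_n). \tag{A1}$$

For $0<x\le s/2$ and a function $q\ge0$,

$$-\langle\Omega(x,\cdot),q\rangle\ge(x/s)^\kappa J(q),\qquad J(q):=\int_0^x\{q(x+y)-(1-y/x)^\kappa q(x-y)\}dy .$$

Let $z:=x/h$, so that $x\le z\le s^2$. The kernel centred at $x$ has

$$J=\int_0^z\{1-(1-y/z)^\kappa\}K(y)dy\ge K(1)\int_0^{z\wedge1}\frac yz\,dy\ge\frac{\min(z,1/z)}{10}\ge\frac{zs^{-4}}{10}.$$

Every other kernel is centred at some $X_j\le0$. With $\mu:=(x-X_j)/h\ge z$, it has

$$J=\int_0^z\{K(\mu+y)-(1-y/z)^\kappa K(\mu-y)\}dy .$$

If $2\mu z\le\kappa$, this is nonnegative, because $K(\mu-y)=e^{2\mu y}K(\mu+y)$. Otherwise $\mu^2>\kappa/2$. The subtracted term is then at most $2^{-\kappa}$ for $y\ge z/2$, and at most $e^{-\mu^2/8}\le e^{-\kappa/16}$ for $y<z/2$. In either case $J\ge-zs^{-6}$.

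Averaging the $n$ kernels gives $J(\hat f_h)\ge zs^{-6}$ for large $s$. Since also $|\Omega|\le1$, for all real $x$ we obtain

$$\langle\Omega(x,\cdot),\hat f_h\rangle\le-\theta1_I(x)+1_{(s/2,s]}(x). \tag{A2}$$

Next, $K_h*\chi\le\chi\int e^{|y|/4}K(y)dy\le3\chi/2$, and $\chi(X_j)\le e^{-s/8}$ for $j<n$. So, for $n\ge3$,

$$\langle2\chi,\hat f_h\rangle\le\chi(x)+3e^{-s/8}. \tag{A3}$$

Finally, the kernel centred at the origin gives $\langle1_I,\hat f_h\rangle\ge K(2)/(ns)\ge s^{-3}$. Combine this with (A2), (A3) and $1_{(s/2,s]}\le\chi$. For every sample and every $h\in[1/s,1]$,

$$\langle g_0,\hat f_h\rangle\le V(x)+3e^{-s/8}-\theta s^{-3}\le V(x)-\theta s^{-3}/2 .$$

We have $\|g_0\|\le s$ and $\log(1/\theta)=O(\ell^2)$. By (A1), $g:=g_0/s$, returned to the original scale with its norm preserved, has the required property. □

## Appendix B. Lemma B

For real even $H$, write the Hoeffding decomposition as

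$$U(H)=\langle H*f,f\rangle+2R_1(H)+R_2(H).$$

Here $R_1(H):=n^{-1}\sum_iH*f(X_i)-\langle H*f,f\rangle$, and $R_2(H)$ is the U-statistic with degenerate kernel

$$G(x,y):=H(x-y)-H*f(x)-H*f(y)+\langle H*f,f\rangle .$$

Let $\mathcal N:=\{t:|t|\le2n^{A+1},\ |\phi_n(t)-\phi(t)|>\epsilon\}$, with Lebesgue measure $|\mathcal N|$.

*Let $H\in L_2$ be real and even, with $H^*$ vanishing outside $[-D,D]$, where $n^{-A}\le D\le n^{A+1}$. For large $n$ and every $f\in\mathcal F$, with probability at least $1-Ce^{-\ell^3}$,*

$$|\mathcal N|\le e^{-\ell^3},\qquad |R_1(H)|\le\ell^7\|H*f\|\{a(D)/n\}^{1/2},\qquad |R_2(H)|\le\ell^7\|H\|\,a(D)^{1/2}/n .$$

**Proof:** Hoeffding's inequality gives $\mathbb P(t\in\mathcal N)\le4e^{-\ell^4/4}$. Fubini's theorem and Markov's inequality then give the first bound.

Put $\alpha:=(2\pi)^{-1}\int_{-2D}^{2D}|\phi|+D/n$. When the first bound holds we have $\alpha\le a(D)$, because $\int_{-2D}^{2D}|\phi|\le a(D)+|\mathcal N|$ and $a(D)\ge4D\epsilon$.

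If $q^*$ vanishes outside $[-D,D]$, then $(q^2)^*$ vanishes outside $[-2D,2D]$ and is bounded by $\|q\|^2$. Parseval's identity and the Cauchy–Schwarz inequality yield

$$\int q^2f\le\alpha\|q\|^2,\qquad \|q\|_\infty^2\le D\|q\|^2/\pi\le n\alpha\|q\|^2 . \tag{B1}$$

Taking $q=H*f$ in Bernstein's inequality gives $|R_1|\le C\ell^3\|H*f\|(\alpha/n)^{1/2}$ with the required probability.

The exponential inequality of [6], with decoupling, implies the following. For a bounded symmetric degenerate kernel $G$ and $t\ge1$,

$$\mathbb P\Big[\Big|\sum_{i\ne j}G(X_i,X_j)\Big|>Ct^2\{n(\mathbb EG^2)^{1/2}+n^{1/2}\|G\|_\infty\}\Big]\le Ce^{-t},$$

with $C$ absolute. Applying (B1) to translates of $H$ gives $\mathbb EG^2\le\mathbb EH(X_1-X_2)^2\le\alpha\|H\|^2$ and $\|G\|_\infty\le4(n\alpha)^{1/2}\|H\|$. Now take $t=\ell^3$. □

## Appendix C. Proof of Theorems 3.1 and 3.2

Let $h_0$ be the smallest minimizer of $\mathrm{ISE}[\hat f_h]$ over $\mathcal H$ for Theorem 3.1, and let $h_0:=\hat h$ for Theorem 3.2. Put

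$$L(q):=\|q\|^2-2\langle q,f\rangle=\mathrm{ISE}[q]-\|f\|^2 .$$

Call a quantity *negligible* if it is bounded by $n^Ce^{-\ell^2/2}$. For $h\in\mathcal R$ and $D\ge\ell/h$, the function $K_h-\Pi_DK_h$ is negligible in both the $L_2$ and the supremum norm. Since $\int f=1$, replacing $K_h$ by $\Pi_DK_h$ changes $\mathrm{CV}(h)$, $L(\hat f_h)$ and $d(h,h')^2$ negligibly. On the other hand $\eta(h)\ge n^{-A-2}$. Note also that $\eta$ is nonincreasing.

Let $\mathcal G$ be the event that the bounds of Lemma B hold for all the following kernels:

- $B_{m,D}$, for integers $0\le m<D\le n^{A+1}$;
- for Theorem 3.1, $H:=\Pi_{\ell/h}K_h-\Pi_{\ell/h'}K_{h'}$ and $H*H$, with $D=\ell/h$, for $h<h'$ in $\mathcal H$.

For large $n$ the grid has at most $n$ points, so $\mathbb P(\mathcal G^c)\le n^Ce^{-\ell^3}$. Steps 1–3 show that, on $\mathcal G$,

$$\text{either}\quad f^\circ=\hat f_{h_0}\quad\text{or}\quad L(f^\circ)\le L(\hat f_{h_0})-n^{-A-3}. \tag{C1}$$

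**Step 1: the test.** Let $Q:=\|B_{m,D}*f\|^2=\langle B_{m,D}*f,f\rangle$. We have $\|B_{m,D}\|^2\le D/\pi$ and $a(D)\le8D$. Hence, on $\mathcal G$,

$$|U(B_{m,D})-Q|\le2\ell^7\{Qa(D)/n\}^{1/2}+\ell^7\{Da(D)\}^{1/2}/n\le Q/2+\beta(D). \tag{C2}$$

Separating diagonal and off-diagonal terms gives

$$\|\check f_m-\Pi_mf\|^2\le\frac{4m}{\pi n}+|R_2(B_{0,m})|\le\frac{2m}n+\beta(D).$$

By orthogonality, $\|\check f_m-\Pi_{D_h}f\|\le\rho(m,h)$ for all $h\in\mathcal R$ and $1\le m\le n^{1/5}$. If (1) holds, it follows that

$$\|\bar T-\Pi_{D_h}f\|+\rho(m,h)\le\|\hat f_h-\Pi_{D_h}f\| .$$

Replace $\hat f_h$ by $\Pi_{D_h}\hat f_h$, at negligible cost. For $q$ in the range of $\Pi_{D_h}$ we have $L(q)=\|q-\Pi_{D_h}f\|^2-\|\Pi_{D_h}f\|^2$. Since $\rho^2\ge2/n$, we conclude that $L(\bar T)\le L(\hat f_h)-1/n$. This proves (C1) under rule (a), and in the setting of Theorem 3.2.

**Step 2: the plausible set.** Take $h<h'$ in $\mathcal H$ and $H$ as above, so that $0\le H^*\le1$. Put $b^2:=\|H*f\|^2+\|H\|^2/n$. On $\mathcal G$, the terms $R_1$ and $R_2$, for both $H$ and $H*H$, are bounded in absolute value by

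$$\ell^{-1/2}b\,\eta(h)^{1/2}\le\ell^{-1/2}\{b^2+\eta(h)\}.$$

Up to negligible terms,

$$d(h,h')^2=\|H\|^2/n+(1-1/n)\,U(H*H),$$

$$\mathrm{CV}(h)-\mathrm{CV}(h')-\{L(\hat f_h)-L(\hat f_{h'})\}=-2\{R_1(H)+R_2(H)\}.$$

For large $n$, the first identity gives $b^2\le2d(h,h')^2+\eta(h)$. The second then gives

$$|\mathrm{CV}(h)-\mathrm{CV}(h')-L(\hat f_h)+L(\hat f_{h'})|\le\tau(h,h'). \tag{C3}$$

By the spacing assumption, $H^*(t)\ge cn^{-r}$ for $1/2\le|ht|\le1$. Therefore

$$2d(h,h')^2+\eta(h)\ge\|H\|^2/n\ge cn^{-2r}/(nh). \tag{C4}$$

Write $\eta_1:=\eta(h_1)$. By (C3), $h_0\in\mathcal P$, and every $h\in\mathcal P$ satisfies

$$L(\hat f_h)\le L(\hat f_{h_0})+2\tau(h,h_0)\le L(\hat f_{h_0})+(d_1^2+\eta_1)/10 . \tag{C5}$$

Under rule (b) we thus have $f^\circ=\hat f_{h_0}$. Under rule (c), the parallelogram identity gives

$$L(f^\circ)\le L(\hat f_{h_0})+(d_1^2+\eta_1)/10-d_1^2/4\le L(\hat f_{h_0})-\eta_1/20 .$$

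So (C1) holds in both cases.

**Step 3: the bias correction.** Under rule (d), $\mathcal P$ has at least two points and $d_1^2<\eta_1$. Put $p:=h_1a(\ell/h_1)$, so that $h_1\eta_1=\ell^{15}p/n$. Applying (C4) with $h=h_1$ gives

$$p\ge cn^{-2r}\ell^{-15}. \tag{C6}$$

Write $w:=w_{h_1}$, $\zeta(y):=|\phi_n(y/h_1)|$ and $\omega(y):=|w^*(y/h_1)|$. Then

$$p=\int_{-2\ell}^{2\ell}(\zeta+\epsilon),\qquad \int\omega^2=2\pi h_1\|w\|^2 .$$

For $|y|\le2\ell$ we have $\{1-k(y)\}\zeta\le\epsilon+\omega$ and $1-k(y)\ge cy^2/\ell^2$. The range $|y|\le p/8$ contributes at most $p/2$ to $p$. Hence

$$\frac p2\le C\ell^2\int_{|y|>p/8}\frac{2\epsilon+\omega(y)}{y^2}dy\le C\ell^2\Big\{\frac\epsilon p+\frac{h_1^{1/2}\|w\|}{p^{3/2}}\Big\}.$$

Because $r<1/8$, (C6) implies $\ell^2\epsilon=o(p^2)$. It follows that $h_1\|w\|^2\ge cp^5\ell^{-4}$. Using $r<1/8$ again, for large $n$,

$$\|w\|^2/\eta_1\ge cnp^4\ell^{-19}\ge1 .$$

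For $|t|\le2\ell/h_1$, the transform of $f^\circ$ is the projection of $k(h_1t)\phi_n(t)$ on the disc with centre $\phi_n(t)$ and radius $\epsilon$. That disc contains $\phi(t)$ unless $t\in\mathcal N$. By the projection inequality, Parseval's identity and (C5),

$$L(f^\circ)\le L(\hat f_{h_1})-\|w\|^2+C|\mathcal N|\le L(\hat f_{h_0})-4\eta_1/5+C|\mathcal N| .$$

This completes the proof of (C1).

**Step 4: domination.** For every sample, $f^\circ$ and $\hat f_{h_0}$ have $L_2$ and supremum norms at most $n^C$. When $f^\circ=\bar T$, this follows from (1) and $\|\bar T\|_\infty\le n^{1/8}\|\bar T\|$. Consider

$$L(f^\circ+\gamma g)-L(\hat f_{h_0}+\gamma g)=L(f^\circ)-L(\hat f_{h_0})+2\gamma\langle g,f^\circ-\hat f_{h_0}\rangle .$$

This is always at most $n^C$. On $\mathcal G$ it is nonpositive by (C1), because the last term is negligible and vanishes when $f^\circ=\hat f_{h_0}$. By Lemma A,

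$$\mathbb E\{L(\hat f_{h_0}+\gamma g)-L(\hat f_{h_0})\}\le\gamma^2+2\gamma\,\mathbb E\langle g,\hat f_{h_0}-f\rangle\le-\gamma^2 .$$

Together with (2), for large $n$,

$$\mathrm{MISE}[\tilde f]-\mathbb E\,\mathrm{ISE}[\hat f_{h_0}]\le n^Ce^{-\ell^3}-\gamma^2+\gamma^2/4\le-\gamma^2/2 .$$

**Step 5: smooth densities.** Fix $f$ with $f''\in L_2$. Constants may now depend on $f$. The bounds below hold on $\mathcal G$, uniformly in the sample and in $h\in\mathcal R$. Put $\nu_h^2:=n^{-4/5}+(nh)^{-1}$.

We have $\int|\phi|<\infty$ and $\|f-\Pi_Df\|^2=o(D^{-4})$. So there are positive integers $m=m_n=o(n^{1/5})$ with $\|f-\Pi_mf\|^2=o(n^{-4/5})$. Also $a(D)\le C+8D\epsilon$, which gives

$$\beta(D)\le C\ell^{15}(D/n)(D^{-1}+\epsilon)^{1/2}.$$

In particular $\beta(D_h)\le C\ell^{16}n^{-1/8}\{n^{-3/4}+(nh)^{-1}\}=o(\nu_h^2)$. By (C2) and Step 1,

$$\rho(m,h)+\|\check f_m-f\|=o(\nu_h).$$

We next show that

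$$\|\hat f_h-f\|\ge c\nu_h . \tag{C7}$$

If $h\ge n^{-1/5}$, projecting by $\Pi_m$ gives

$$\|\hat f_h-f\|\ge\|K_h*f-f\|-\|\check f_m-f\|-\|f-\Pi_mf\| .$$

The first term on the right increases with $h$, and is asymptotic to $n^{-2/5}\|f''\|/2$ at $h=n^{-1/5}$. So (C7) holds in this case.

If $h<n^{-1/5}$, let $D:=\lfloor1/h\rfloor$ and project on the frequencies $m<|t|\le D$. This gives

$$\|\hat f_h-f\|\ge e^{-1/2}\|B_{m,D}*P_n\|-\|f-\Pi_mf\| .$$

By (C2),

$$\|B_{m,D}*P_n\|^2=\frac{D-m}{\pi n}+\Big(1-\frac1n\Big)U(B_{m,D})\ge\frac{D-m}{\pi n}-\beta(D)\ge\frac c{nh},$$

and (C7) follows.

Suppose that $\bar T$ is not selected. Then (1) fails for our $m$ at some $h\in\mathcal H$, or at $h=\hat h$ in Theorem 3.2. For that $h$,

$$\|\hat f_h-f\|\le\|\bar T-f\|+3\rho(m,h)+2\|\check f_m-f\|\le\|\bar T-f\|+o(1)\|\hat f_h-f\| .$$

By (C1), $\mathrm{ISE}[f^\circ]\le\mathrm{ISE}[\hat f_h]$. So, whether or not $\bar T$ is selected, $\mathrm{ISE}[f^\circ]\le\{1+o(1)\}\mathrm{ISE}[\bar T]$ on $\mathcal G$. Moreover

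$$\mathrm{ISE}[\bar T]\le\mathrm{ISE}[T]+\|f-\Pi_{n^{1/4}}f\|^2=\mathrm{ISE}[T]+o(n^{-1}).$$

The event $\mathcal G^c$, the term $\gamma g$ and the normalization together add $o(n^{-1})$ to the MISE. □

## Appendix D. Lemma D

From here on, constants are absolute. We construct a prior under which $\hat f_h$ is nearly a Bayes rule. The Bayesian view of kernel smoothing goes back to [19], and roughness penalties on the root density to [8]. The integration by parts below is the one behind the van Trees inequality [5].

Let $1\le h\le2$ and $1\le\sigma\le n^{1/3}$. For $j\ge1$ put

$$t_j:=\frac{j\pi}\sigma,\quad e_j(x):=\Big(\frac2\sigma\Big)^{1/2}\sin(t_jx)1_{[0,\sigma]}(x),\quad \mu_j:=k(ht_j),\quad v_j:=\frac{\mu_j}{4n(1-\mu_j)} .$$

Take independent $\theta_j\sim N(0,v_j)$ for $j\ge2$. Define the prior $\pi_h$ by

$$\xi:=\sum_{j\ge2}\theta_je_j,\qquad \psi:=e_1+\xi,\qquad S:=\|\psi\|^2=1+\|\xi\|^2,\qquad f:=\psi^2/S .$$

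Almost surely $\psi$ is smooth on $[0,\sigma]$ and vanishes at its ends, so $f''\in L_2$.

*With expectations taken over both $\pi_h$ and the sample $X$,*

$$\mathbb E\|\hat f_h-\mathbb E(f\mid X)\|^2\le C\sigma^{-5},\qquad \mathbb E\|\hat f_h-f\|^2\le C(n^{-1}+\sigma^{-5}).$$

**Proof:** We have $v_j\le(2nt_j^2)^{-1}$, so $\sum v_j\le C\sigma^2/n$. Comparison with an integral gives $\sum v_jt_j^2\le C\sigma/n$. Write $|Y|_p:=(\mathbb E|Y|^p)^{1/p}$. Gaussian moment bounds and $n^{-1}\le\sigma^{-3}$ give, for all real $x,y$,

$$|\psi(x)|_8\le C\sigma^{-1/2},\qquad |\psi(x)-\psi(y)|_8\le C\sigma^{-3/2}|x-y|,\qquad |S-1|_8\le C\sigma^{-1}. \tag{D1}$$

Let $z(x)$ be the distance from $x$ to the complement of $(0,\sigma)$. By (D1), $|\psi(x)|_8\le C\sigma^{-3/2}z(x)$.

The kernel $M(x,y):=\sum_{j\ge1}\mu_je_j(x)e_j(y)$ is the transition density, at time $h^2$, of Brownian motion killed on leaving $(0,\sigma)$. Put $\Delta(x,y):=K_h(x-y)-M(x,y)$. Then $0\le\Delta(x,y)\le K_h(x-y)$, and $\int\Delta(x,y)dy\le2e^{-z(x)^2/8}$, since this integral is an exit probability. By the Cauchy–Schwarz inequality,

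$$\int\Delta(x,y)(1+|x-y|)dy\le Ce^{-z(x)^2/16}. \tag{D2}$$

We also write $M$ and $\Delta$ for the corresponding integral operators.

For $q\in L_2$, possibly depending on $\psi$, let

$$Z(q):=\frac1n\sum_i\frac{q(X_i)}{\psi(X_i)}-\frac{\langle q,\psi\rangle}S .$$

Then $Z(\psi)=0$ and $\mathbb E\{Z(q)^2\mid\psi\}\le\|q\|^2/n$. The likelihood is a smooth bounded function of $\theta_j$, with score $2nZ(e_j)$. Integration by parts in $\theta_j$ gives

$$\mathbb E\big[e_j(x)+\psi(x)\{2nZ(e_j)-\theta_j/v_j\}\,\big|\,X\big]=0 .$$

Multiply by $\mu_je_j(x)/(2n)$ and sum over $j\ge2$. The series converges in mean square, so $\mathbb E\{N(x)\mid X\}=0$, where

$$N(x):=\frac1{2n}\sum_{j\ge2}\mu_je_j(x)^2+\psi(x)Z\{M(x,\cdot)-\mu_1e_1(x)e_1\}-2\psi(x)(\xi-M\xi)(x).$$

Now $\hat f_h(x)-K_h*f(x)=Z\{K_h(x-\cdot)\psi\}$ and $Z(e_1)=-Z(\xi)$. Hence

$$\hat f_h(x)-f(x)-N(x)=Z(q_x)-\frac1{2n}\sum_{j\ge2}\mu_je_j(x)^2+W(x), \tag{D3}$$

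where $W:=2\psi(\xi-M\xi)-(f-K_h*f)$ and

$$q_x(y):=K_h(x-y)\{\psi(y)-\psi(x)\}+\psi(x)\Delta(x,y)-\mu_1\psi(x)e_1(x)\xi(y).$$

Let $\Gamma(x):=\int K_h(x-y)\{\psi(y)-\psi(x)\}^2dy$. Since $\psi^2-K_h*\psi^2=2\psi(\psi-K_h*\psi)-\Gamma$, we have

$$W=2(1-S^{-1})\psi(\psi-K_h*\psi)+\Gamma/S+2\psi\,\Delta\psi-2(1-\mu_1)\psi e_1 .$$

Apply Hölder's inequality with (D1), (D2), $S\ge1$ and $1-\mu_1\le C\sigma^{-2}$. Each of the four terms of $W(x)$ has $|\cdot|_2\le C\sigma^{-3}$. Each of the three terms of $q_x$ has expected squared norm at most $C\sigma^{-3}$, so $\mathbb EZ(q_x)^2\le C\sigma^{-3}/n\le C\sigma^{-6}$. The middle term of (D3) is at most $M(x,x)/(2n)\le\sigma^{-3}$ in absolute value. Thus (D3) has mean square at most $C\sigma^{-6}$.

At distance $u$ outside $[0,\sigma]$, only $\Gamma/S$ and the first term of $q_x$ remain. They involve only $|x-y|\ge u$, so the mean square is at most $C\sigma^{-6}e^{-cu^2}$. Integrating over $x$ gives

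$$\mathbb E\|\hat f_h-f-N\|^2\le C\sigma^{-5},\qquad \mathbb E\|W\|^2\le C\sigma^{-5}.$$

The first assertion follows by conditioning on $X$ and using Jensen's inequality.

For the second, the integrated variance of $\hat f_h$ given $f$ is at most $C/n$, and its bias is $W-2\psi(\xi-M\xi)$. The centred Gaussian variable $(\xi-M\xi)(x)$ has variance at most $(2n\sigma)^{-1}\sum\mu_j\le C/n$. By (D1), $\mathbb E\|\psi(\xi-M\xi)\|^2\le C/n$. □

## Appendix E. Proof of Theorem 4.1

By scaling, assume $h=1$. Let $F_1:=\hat f_1$ and $F_2:=\hat f_{1+\delta}$. Use the priors $\pi_1$ and $\pi_{1+\delta}$ with a common $\sigma$. Denote the corresponding expectations by $\mathbb E_1,\mathbb E_2$, and the marginal laws of the sample by $Q_1,Q_2$.

**The marginal laws are close.** We pass from one prior to the other in two stages. For $j\le\sigma$ we have $|\partial_h\log v_j|\le C$. Changing these variances gives a Kullback–Leibler divergence between priors of at most $C\delta^2\sigma$.

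For $j>\sigma$ we have $|\partial_hv_j^{1/2}|\le Cn^{-1/2}t_j^2e^{-t_j^2/4}$. Change these variances while keeping the same underlying standard normal variables. This couples $\psi$ with a function $\psi_1$ such that $\mathbb E\|\psi-\psi_1\|^2\le C\delta^2\sigma/n$. Both functions have norm at least one, so the corresponding root densities are within $\|\psi-\psi_1\|$ in $L_2$. Their product laws are then within $n^{1/2}\|\psi-\psi_1\|$ in total variation. Using Pinsker's inequality for the first stage, we get

$$\mathrm{TV}(Q_1,Q_2)\le C\delta\sigma^{1/2}.$$

**The two estimators are separated.** We have $\|F_1-F_2\|^2\ge c\delta^2Y$, where $Y:=\int_1^2|\phi_n|^2$. For any $f$ and $t$,

$$\mathbb E|\phi_n(t)|^2\ge\max\{|\phi(t)|^2,n^{-1}\},\qquad \mathbb E|\phi_n(t)|^4\le8|\phi(t)|^4+Cn^{-2}.$$

Minkowski's inequality gives $\mathbb EY^2\le C(\mathbb EY)^2$. By the Paley–Zygmund inequality, $\mathbb P\{Y\ge1/(2n)\}\ge c_0>0$.

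Choose $\sigma:=\min(c_1\delta^{-2},n^{1/3})$, with $c_1$ so small that $\mathrm{TV}(Q_1,Q_2)\le c_0/2$. If the constant $c$ in the theorem is small, then $\sigma\ge1$. For any estimator,

$$\sum_{i=1}^2\mathbb E_i\|\tilde f-F_i\|^2\ge\frac12\int\|F_1-F_2\|^2\min(dQ_1,dQ_2)\ge\frac{c_2\delta^2}n .$$

**Conclusion.** Let $\bar F_i:=\mathbb E_i(f\mid X)$. By Lemma D,

$$\mathbb E_i\{\mathrm{ISE}[\tilde f]-\mathrm{ISE}[F_i]\}=\mathbb E_i\|\tilde f-\bar F_i\|^2-\mathbb E_i\|F_i-\bar F_i\|^2\ge\tfrac12\mathbb E_i\|\tilde f-F_i\|^2-C\sigma^{-5}.$$

Now $\sigma^{-5}\le c_1^{-5}\delta^{10}+n^{-5/3}$. By choosing the constants in the range of $\delta$, we can make this an arbitrarily small multiple of $\delta^2/n$. For one value of $i$, the last display is then at least $c_2\delta^2/(8n)$. Lemma D also gives $\mathbb E_i\mathrm{ISE}[F_i]\le C/n$. Hence $\mathrm{MISE}[\tilde f]>(1+c\delta^2)\mathrm{MISE}[F_i]$ on a set of densities with positive prior probability. □

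## Appendix F. Proof of Corollary 4.2 and Proposition 4.3

**Corollary 4.2.** For large $n$, the grid in (i) contains two points with ratio $1+\delta$, where $cn^{-1/8}/2\le\delta\le cn^{-1/8}$. So does $\mathcal R$. Theorem 4.1 therefore gives (i), and the lower bound $1+c'n^{-1/4}$ in (ii).

For the upper bound, put $h=e^y$ and

$$\Lambda(y):=\mathrm{MISE}[\hat f_h]=\frac1{2\pi}\int\Big[\{1-k(ht)\}^2|\phi(t)|^2+\frac{k(ht)^2}n\{1-|\phi(t)|^2\}\Big]dt .$$

The range $1\le|ht|\le2$ shows that $\Lambda\ge c/(nh)$. The first two $y$-derivatives of $(1-k)^2$ are bounded by $C(1-k)^2$, and those of $k^2$ by $Ck$. Thus $|\Lambda'|+|\Lambda''|\le C\Lambda$.

Fix $0<r<1/8$. Take a grid that contains both ends of $\mathcal R$ and is equally spaced in $y$, with spacing between $n^{-r}$ and $2n^{-r}$. A minimizer of $\Lambda$ over this range is either an endpoint or a stationary point. By Taylor's theorem, the minimum over the grid is at most $1+Cn^{-2r}$ times the minimum over $\mathcal R$. Apply Theorem 3.1(i), and let $r$ increase to $1/8$. □

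**Proposition 4.3.** Suppose that such an $\tilde f$ exists, and fix $h'\in\mathcal H$. For $h\in\mathcal H$ with $h<1$, and $0\le\theta\le1$, take

$$f:=\theta h^{-1}1_{[0,h]}+(1-\theta)1_{[1,2]} .$$

With $Y:=\int_0^h\tilde f$, we have

$$\mathrm{ISE}[\tilde f]\ge(Y-\theta)^2/h,\qquad \mathrm{ISE}[\hat f_{h'}]\le\theta^2/h+1+1/h' .$$

Let $y_j\ge0$ be the root mean square of $Y$ given that exactly $j$ observations fall in $[0,h]$. It does not depend on $\theta$. Domination of $\hat f_{h'}$ implies

$$\sum_{j=0}^n\binom nj\theta^j(1-\theta)^{n-j}(y_j^2-2\theta y_j)\le h(1+1/h').$$

Taking $\theta=1/2$ shows that the $y_j$ are bounded. Let $h\to0$ along a sequence in $\mathcal H$ for which they all converge. The limits satisfy the same inequality with right side zero. If some limit were positive, the first positive one would make the left side positive for small $\theta>0$. So $y_n\to0$.

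At $\theta=1$ we then have $h\,\mathrm{MISE}[\tilde f]\ge1-2y_n\to1$. But for every sample,

$$h\,\mathrm{ISE}[\hat f_h]\le1+(2\pi^{1/2})^{-1}-2K(1)<0.8 .$$

This contradicts domination of $\hat f_h$. □
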